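# The Price of Accuracy Parity for Every Loss in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model can have the same mean squared error in two demographic groups and still overestimate one of them, or expose it to rare large mistakes. Accuracy parity for every loss requires the prediction error to have the same distribution in all groups. We determine what this costs when the sensitive attribute is hidden at prediction time. For two groups whose feature distributions are at total variation distance $\tau>0$, any regressor can be post-processed to have exactly equal error distributions. The worst-group squared error grows by a factor $O(\tau^{-2})$, which is worst-case optimal for every pair of feature distributions. For $K$ groups we prove matching upper and lower bounds in terms of $K$, the separation $\tau$, the tolerated disparity and the number $p\ge2$ of bounded moments of the error. The price of exact parity has a phase transition: it is polynomial in $K$ for $p<3$, grows as $(\log K)^{2/3}$ for $p=3$, and is independent of $K$ for $p>3$. We also give finite-sample guarantees, both for hidden groups and for exponentially many overlapping groups.

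## 1 Introduction

Prediction systems are often more accurate for some demographic groups than for others. Chen et al. (2018) recommended collecting more data to close such gaps. Chi et al. (2021) asked what an algorithm can do without new data, in regression, when the sensitive attribute is available only during training. They related the gap in mean squared error to differences between the groups' label distributions and conditional representations, and they reduced it by adversarial alignment. Their bound keeps a term, the distance between the label distributions, that no algorithm can change. It therefore does not say whether the disparity can be removed, or how much accuracy its removal must cost.

Equal mean squared errors are also only part of what stakeholders want. In a forecast of medical spending, a patient may care about underestimates, an insurer about overestimates, and a regulator about extreme errors. To serve all of them, the whole error distribution must agree across groups. Gursoy and Kakadiaris (2022) call this *error parity* and give a test for it. To our knowledge, its price has not been determined, and no general way to attain it without the sensitive attribute was known.

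**Our Contributions** We determine the price of error parity up to constant factors. Let $\tau$ be the least total variation distance between feature distributions obtained by mixing two disjoint sets of groups. Suppose some regressor has $L^p$ error at most $\sigma$ in each of $K$ groups. In the worst case, the least mean squared error under exact error parity is of order $\sigma^2$ times the following factor.

| Moment bound | Price of exact error parity |
|---|---|
| $p=2$ | $\tau^{-2}+K/\tau$ |
| $2<p<3$ | $\tau^{-2}+(K^{3-p}/\tau)^{2/p}$ |
| $p=3$ | $\tau^{-2}+((\log K)/\tau)^{2/3}$ |
| $p>3$ | $\tau^{-2}$ |

Theorem 3.4 proves this and gives the price of every tolerance $\varepsilon$ as well. The upper bounds come from an explicit post-processing that needs no smoothness, no noise model and no relation between the label distributions. The lower bounds hold against all randomized regressors.

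We then show that the post-processing can be learned to total variation $\varepsilon$ with a sample size proportional to $\varepsilon^{-2}$. For $\varepsilon>0$ and atomless features, the optimal price is also attained by deterministic regressors.

## 2 Preliminaries

**Notation** Let $\mathcal D$ be the law of $(X,A,Y)$. The features $X$ lie in a standard Borel space $\mathcal X$, the group $A$ lies in $\{1,\dots,K\}$, and the label $Y$ is real. We write $\mathcal D_a$ and $\mathbb E_a$ for probability and expectation given $A=a$, and $P_a$ for the law of $X$ in group $a$. Total variation distance is $d_{\rm TV}$ and convolution is $*$. We identify a density with its measure. The letter $C$ denotes absolute constants, and $c_p,C_p$ denote positive constants depending only on $p$.

**Problem Setup** A *regressor* is a real variable $\widehat Y$ computed from $X$ and independent randomness. It never sees $A$, although a visible attribute can be modeled by including it in $X$. In group $a$, its *error law* $\nu_a$ is the law of $\widehat Y-Y$, and $\mathrm{Err}_a(\widehat Y)=\mathbb E_a(\widehat Y-Y)^2$. A *post-processing* adds to a regressor a noise $N$ drawn, with fresh randomness, from a law $\kappa_X$ that depends only on $X$.

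**Definition 2.1.** The *disparity* of a regressor is
$$\Delta(\widehat Y)=\max_{a,b}\ \sup_{\ell:\mathbb R\to[0,1]}\big|\mathbb E_a\ell(\widehat Y-Y)-\mathbb E_b\ell(\widehat Y-Y)\big|=\max_{a,b}d_{\rm TV}(\nu_a,\nu_b).$$
The regressor has *error parity* if $\Delta(\widehat Y)=0$.

Error parity equalizes every loss of the residual, including the squared, absolute and quantile losses. It also gives each interval $[\widehat Y-t,\widehat Y+t]$ the same coverage in all groups.

**Definition 2.2.** The *separation* of $P_1,\dots,P_K$ is
$$\min_{\alpha,\alpha'}\ d_{\rm TV}\Big(\sum_a\alpha_aP_a,\ \sum_a\alpha'_aP_a\Big),$$
where $\alpha,\alpha'$ range over probability vectors with disjoint supports. For $K=1$ we set it to $1$.

For two groups the separation is $d_{\rm TV}(P_1,P_2)$. It equals $1$ when $X$ determines $A$.

Exact parity can require randomized and unbounded predictions. For example, let $Y$ be the indicator of one of two groups, and let $X$ be a bit that takes both values in each group. The two laws of $\widehat Y$ have the same support, and parity makes one a unit translate of the other. That support is therefore infinite and unbounded.

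## 3 Main Results

Section 3.1 bounds the price of parity, first for a given distribution and then in the worst case. Section 3.2 describes the post-processing and how to learn it. The proofs are in Appendix A.

### 3.1 Bounds on the Price of Error Parity

Positive separation lets us control group averages without observing the group.

**Lemma 3.1.** *Suppose the separation is at least $\tau>0$. There is a measurable $F:\mathcal X\times[-1,1]^K\to[-2/\tau,2/\tau]$ such that $\mathbb E_aF(X,v)=v_a$ for all $a$ and $v$.*

This already gives parity for the squared loss. If $\mathrm{Err}_a\le1$ for all $a$, put $v_a=1-\mathrm{Err}_a$ and add centered noise of variance $F(X,v)+2/\tau$. Every group then has error $1+2/\tau$.

Error parity is harder, because it imposes infinitely many equations and the noise may be correlated with the residual through $X$. Its cost is controlled by the following quantity. Let $I_j=[j-\frac12,j+\frac12)$. For a real variable $R$ and a scale $s>0$, put
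$$\Gamma_R(s)=\frac{\max_a\mathbb E_a|R|}{s}+\sum_{j\in\mathbb Z}j^2\max_a\mathcal D_a(R/s\in I_j).$$
The second term is the second moment of the upper envelope of the groups' histograms.

**Theorem 3.2.** *Suppose the separation is at least $\tau>0$. Let $R$ be any real variable jointly distributed with $(X,A)$, and suppose $\Gamma_R(s)\le\tau$. There are noise laws $\kappa_x$ such that, for $N\sim\kappa_X$, the sum $R+N$ has the same symmetric law in every group. This law and all the $\kappa_x$ have second moment at most $Cs^2$.*

Taking $R=\widehat Y-Y$ turns any regressor with finite squared errors into one with error parity. Let $\rho(\mathcal D)$ be the infimum of the scales $s$ at which some regressor, fair or not, has $\Gamma_{\widehat Y-Y}(s)\le1$.

**Corollary 3.3.** *For every distribution with separation $\tau>0$,*
$$\frac{\rho(\mathcal D)^2}{9}\ \le\ \inf_{\Delta(\widehat Y)=0}\ \max_a\mathrm{Err}_a(\widehat Y)\ \le\ \frac{C\rho(\mathcal D)^2}{\tau^2}.$$

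When the attribute is visible, or $\tau$ is bounded below, this identifies the optimal error on each distribution within a constant factor, for any number of groups.

We now state the main result. For $p\ge2$, $K\ge2$, $\tau\in(0,1]$ and $\varepsilon\in[0,1]$, let
$$\theta=\max\{\tau,\varepsilon\},\qquad J=\min\{K,(\theta/\varepsilon)^{1/3}\},\qquad H(J)=\sum_{1\le j\le J}j^{2-p},$$
with $J=K$ when $\varepsilon=0$. Define
$$\Phi_p(K,\tau,\varepsilon)=\frac1{\theta^2}+\Big(\frac{H(J)}{\theta}\Big)^{2/p}.$$

**Theorem 3.4 (Price of error parity).**

*(a) Suppose the separation is at least $\tau$ and $\mathbb E_a|h(X)-Y|^p\le\sigma^p$ for all $a$. Then some post-processing $\widehat Y=h(X)+N$ satisfies*
$$\Delta(\widehat Y)\le\varepsilon,\qquad\max_a\mathrm{Err}_a(\widehat Y)\le C\sigma^2\,\Phi_p(K,\tau,\varepsilon).$$

*(b) For all $p,K,\tau,\varepsilon$ there is a distribution with separation $\tau$ and $\max_a\mathbb E_a|Y|^p\le1$ on which every regressor with $\Delta(\widehat Y)\le\varepsilon$ satisfies*
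$$\min_a\mathrm{Err}_a(\widehat Y)\ge c_p\,\Phi_p(K,\tau,\varepsilon).$$

*(c) For any feature laws $P_1,\dots,P_K$ with separation $\tau$, there are labels with $|Y|\le1$ such that every regressor with $\Delta(\widehat Y)\le\varepsilon$ satisfies*
$$\min_a\mathrm{Err}_a(\widehat Y)\ge(48\theta)^{-2}.$$
*This part also allows $\tau=0$. If $\tau=\varepsilon=0$, no such regressor exists.*

**Remark** In (b) and (c), the regressor $h=0$ satisfies the hypothesis of (a) with $\sigma=1$, so the bounds match. For $K=2$, and for any $K$ when $p>3$, the worst-case price is thus of order $\theta^{-2}$ for *every* family of feature laws.

The distance between the label distributions does not enter the price. What matters is how much the features reveal about the group. Passing to a representation can only decrease the separation, so hiding the group raises the worst-case price. The lower bounds apply to all groups at once: when the price is large, no method can avoid making every group worse off.

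**Geometric Interpretation** The following picture guides the proofs. Cut the line into cells whose width $s$ is comparable to the final root mean squared error. Noise of this size cannot conceal a rare error of size $js$. The other groups must instead be given errors of that size too, so the common law has to cover all the histograms.

A moment bound permits mass about $(js)^{-p}$ in cell $j$, and different groups can use different cells. If the group is hidden, directing this mass to the right individuals can cost a further factor $1/\tau$. The resulting variance is $\tau^{-1}s^{2-p}\sum_jj^{2-p}$, and equating it with $s^2$ gives the second term of $\Phi_p$. The series converges exactly when $p>3$.

### 3.2 Algorithm Design

We construct the noise of Theorem 3.2 at unit scale. Fix an even real Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$, and put
$$\beta(y)=\frac3{8\pi}\Big(\frac{\sin(y/4)}{y/4}\Big)^4,\qquad d_r(y)=\chi(y-r)-\chi(y).$$
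The function $\beta$ is an even probability density with variance $12$, and its Fourier transform is supported in $[-1,1]$. Hence $\chi*\beta=\beta$ and
$$\delta_r*\beta=(\delta_0+d_r)*\beta.\tag{1}$$
A small translation is far from the identity in total variation. Equation (1) lets us replace it by a small integrable perturbation of the identity, with no approximation error.

**Step 1: envelope.** Let $L=8/\tau$. Choose a bounded, even, positive function $e$ such that
$$\mathbb E_a|d_R(y)|\le e(y)\quad\text{for all }a,y,\qquad L\int(1+y^2)e(y)\,dy\le\frac12.\tag{2}$$
Appendix A.3 gives an explicit choice after rescaling $R$.

**Step 2: target.** With $\lambda=L\int e$ and the convention $(Le)^{*0}=\delta_0$, define
$$\omega=(1-\lambda)\sum_{k\ge0}(Le)^{*k},\qquad u=e*\omega.$$

**Step 3: corrections.** Start from $r^0_a=-\mathbb E_a[d_R]*\omega$. For $k=0,1,\dots$, write $r^k=(r^k_a)_a$ and set
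$$\begin{aligned}
\tilde f^k(x,y)&=2^{-k}u(y)\,F\big(x,\ 2^kr^k(y)/u(y)\big),\\
f^k(x,y)&=\tilde f^k(x,y)-\frac{u(y)}{\int u}\int\tilde f^k(x,z)\,dz,\\
r^{k+1}_a&=-\mathbb E_a\big[d_R*f^k(X,\cdot)\big].
\end{aligned}$$
Each $f^k$ cancels the discrepancy left by the previous step.

**Step 4: output.** Let $g_x=\omega+\sum_kf^k(x,\cdot)$ and $\kappa_x=g_x*\beta$.

**Lemma 3.5.** *Suppose the separation is at least $\tau$ and (2) holds. Then each $g_x$ is a probability measure, and $R+N$ has law $\omega*\beta$ in every group. This law depends only on $e$ and $\tau$. It and all the $\kappa_x$ have second moment at most $14$.*

**Learning from Samples** Let $Z$ be a fixed function of $X$ with $m$ values, such as the output of a group classifier trained on separate data. For two groups, the likelihood-ratio classifier retains the full separation with $m=2$. We run the construction on the empirical law of $(Z,h(X)-Y)$ after trimming the largest residuals.

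**Theorem 3.6.** *Fix $h$ and $Z$. Suppose the laws of $Z$ have separation at least $\tau$ and $\max_a\mathbb E_a|h(X)-Y|^p\le\sigma^p$, where $\tau,p,\sigma$ are known. Let $0<\varepsilon\le\tau$ and $0<\delta<1$. From*
$$n\ge C\,\frac{m+\log(K/\delta)}{\varepsilon^2}$$
*independent examples per group, one can construct a post-processing that, with probability at least $1-\delta$, satisfies $\Delta(\widehat Y)\le\varepsilon$ and $\max_a\mathrm{Err}_a(\widehat Y)\le C\sigma^2\Phi_p(K,\tau,\varepsilon)$.*

**Overlapping Variant** Groups are sometimes given as overlapping subsets of the feature space, whose intersections are too small to be sampled separately. For bounded residuals, one target law serves all of them.

**Theorem 3.7.** *There is a fixed symmetric law $\nu$ of finite variance with the following property. Suppose $|h(X)-Y|\le1$, and let $G_1,\dots,G_K\subseteq\mathcal X$ be measurable sets of positive probability, with $K\ge2$. From $n$ independent examples one can construct a post-processing with $\mathbb E[N^2\mid X]\le C$ and*
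$$\mathbb E\Big[\max_a\ \mathcal D(X\in G_a)\,d_{\rm TV}(\nu_a,\nu)\Big]\le C\sqrt{\frac{\log K}{n}}.$$
*Here $\nu_a$ is the error law given $X\in G_a$, and the expectation is over the sample.*

**Deterministic Variant** With atomless features, randomization can be removed at an arbitrarily small cost.

**Proposition 3.8.** *If every $P_a$ is atomless and $\varepsilon>0$, the two bounds of Theorem 3.4(a) are attained by a deterministic regressor.*

## 4 Related Work

**Algorithmic Fairness** Randomized post-processing for equal error rates in classification is due to Hardt et al. (2016). Error parity was formulated for auditing by Gursoy and Kakadiaris (2022). Romano et al. (2020) equalize the coverage of prediction intervals by calibrating each observed group separately, whereas error parity equalizes both coverage and width. The proof of Theorem 3.7 follows the approachability method of Blackwell (1956), as used for overlapping groups by Gupta et al. (2022). Its new ingredient is the universal target law supplied by Lemma 3.5.

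**Fair Regression** Calders et al. (2013) balance mean residuals, and Agarwal et al. (2019) bound each group's loss. The closest construction is by Chzhen and Schreuder (2020). For two groups, they give an attribute-blind predictor with demographic parity and equal mean squared distance to the Bayes regressor. It equalizes one loss, leaves label noise out, and is not shown to be optimal. Optimal blind regression under demographic parity is studied by Divol and Gaucher (2024) and Generali Lince et al. (2026). That constraint concerns the law of $\widehat Y$, and a constant predictor always satisfies it. Outside fairness, Mooij et al. (2009) fit regressors by penalizing dependence between residuals and features.

**Fair Representation** The Wasserstein lower bound of Chi et al. (2021) never exceeds a constant when $|Y|\le1$. It therefore cannot detect the divergence in Theorem 3.4(c). We do not use their upper bound, which as stated compares only conditional means of $\widehat Y$ and needs a stronger discrepancy. If $Y=0$, and $\widehat Y$ is zero in one group and a symmetric sign in the other, that bound is $0$ while the gap is $1$.

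**Independent Noise** The use of a geometric series of convolution powers to make a signed measure positive comes from Ruzsa and Székely (1988). Pomatto et al. (2020) use it to obtain stochastic dominance under background noise. Identity (1) is the localization familiar from proofs of Wiener's lemma, and the separation is a form of the observability constant of Even-Dar et al. (2007). We combine these tools to obtain equality of laws with a hidden group and feature-dependent residuals, at the optimal variance.

## 5 Conclusion

When the features separate the groups, accuracy disparity can be removed for all losses of the residual at once, without access to the sensitive attribute. We have determined the worst-case price in terms of the separation, the number of groups, the tolerance and the tails of the error. Beyond three moments, the number of groups does not affect its order. Our results are theoretical, and we have not optimized constants or running time. The lower bounds also show when the requirement is unwise: with weak separation, or with many heavy-tailed groups, it can force large errors on everyone.

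## References

- A. Agarwal, M. Dudík, Z. S. Wu. Fair regression: Quantitative definitions and reduction-based algorithms. *ICML*, 2019.
- S. M. Berman. Local times and sample function properties of stationary Gaussian processes. *Trans. Amer. Math. Soc.*, 1969.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- T. Calders, A. Karim, F. Kamiran, W. Ali, X. Zhang. Controlling attribute effect in linear regression. *ICDM*, 2013.
- I. Chen, F. Johansson, D. Sontag. Why is my classifier discriminatory? *NeurIPS*, 2018.
- J. Chi, Y. Tian, G. J. Gordon, H. Zhao. Understanding and mitigating accuracy disparity in regression. *ICML*, 2021.
- E. Chzhen, N. Schreuder. An example of prediction which complies with Demographic Parity and equalizes group-wise risks in the context of regression. arXiv:2011.07158, 2020.
- A. Cotter, H. Narasimhan, M. Gupta. On making stochastic classifiers deterministic. *NeurIPS*, 2019.
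- V. Divol, S. Gaucher. Demographic parity in regression and classification within the unawareness framework. Preprint, 2024.
- E. Even-Dar, S. Kakade, Y. Mansour. The value of observation for monitoring dynamic systems. *IJCAI*, 2007.
- M. Generali Lince, V. Divol, R. Flamary, S. Gaucher, P. Loiseau. Geometry of relaxed fair regression: A unified framework for aware and unaware settings. arXiv:2605.28233, 2026.
- V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: Means, moments, and prediction intervals. *ITCS*, 2022.
- F. Gursoy, I. A. Kakadiaris. Error parity fairness: Testing for group fairness in regression tasks. arXiv:2208.08279, 2022.
- M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
- J. Mooij, D. Janzing, J. Peters, B. Schölkopf. Regression by dependence minimization and its application to causal inference in additive noise models. *ICML*, 2009.
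- L. Pomatto, P. Strack, O. Tamuz. Stochastic dominance under independent noise. *J. Political Economy*, 2020.
- Y. Romano, R. F. Barber, C. Sabatti, E. Candès. With malice toward none: Assessing uncertainty via equalized coverage. *Harvard Data Science Review*, 2020.
- I. Z. Ruzsa, G. J. Székely. *Algebraic Probability Theory*. Wiley, 1988.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 3.1

A nonzero vector $c$ with $\sum_ac_a=0$ can be written as $\frac12\|c\|_1(\alpha-\alpha')$, where $\alpha,\alpha'$ are probability vectors with disjoint supports. Therefore
$$\Big\|\sum_ac_aP_a\Big\|_1\ge\tau\|c\|_1.$$
Fix $\xi\in\{-1,1\}^K$. The measures $\sum_ac_aP_a$ with $\sum_ac_a=0$ form a subspace of $L^1(\sum_aP_a)$. On it, the functional $\sum_ac_aP_a\mapsto\sum_ac_a\xi_a$ is well defined and has norm at most $1/\tau$. By the Hahn–Banach theorem it is represented by a function $f$ with $|f|\le1/\tau$. Thus $\mathbb E_af=\xi_a+b$ for a constant $b$ independent of $a$.

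If $\xi$ has both signs, then $|b|+1\le1/\tau$, and we put $F_\xi=f-b$. If $\xi$ is constant, let $F_\xi$ be that constant. In both cases $|F_\xi|\le2/\tau$ and $\mathbb E_aF_\xi=\xi_a$. The convex combination
$$F(x,v)=\sum_\xi F_\xi(x)\prod_a\frac{1+\xi_av_a}2$$
has the required properties. ∎

### A.2 Proof of Lemma 3.5

Since $\lambda\le1/2$, the measure $\omega$ is a symmetric probability measure. It satisfies $\omega=(1-\lambda)\delta_0+Lu$. Convolving with $e$ gives $u=(1-\lambda)e+Le*u$ at every point. Hence
$$u>0,\qquad Lu\le\omega\ \text{ as measures},\qquad Le*u\le u.\tag{3}$$

We show by induction that $|r^k_a|\le2^{-k}u$ and $\int r^k_a=0$. For $k=0$ this follows from (2) and $\int d_r=0$. Assume it for $k$. Then $\tilde f^k$ is well defined, and Lemma 3.1 gives
$$\mathbb E_a\tilde f^k(X,y)=r^k_a(y),\qquad|\tilde f^k(x,y)|\le(2/\tau)2^{-k}u(y).$$
The term subtracted from $\tilde f^k$ obeys the same bound. Its mean in group $a$ is zero, because $\int r^k_a=0$. Consequently
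$$\mathbb E_af^k(X,y)=r^k_a(y),\qquad\int f^k(x,y)\,dy=0,\qquad|f^k(x,y)|\le2^{-k-1}Lu(y).\tag{4}$$
By (2), (3) and (4),
$$|r^{k+1}_a|\le2^{-k-1}Le*u\le2^{-k-1}u.$$
Also $\int r^{k+1}_a=0$, since $\int d_r=0$. This completes the induction.

By (4), the series $\sum_kf^k(x,\cdot)$ converges absolutely, has integral zero, and is bounded in absolute value by $Lu$. By (3), $g_x$ is a probability measure with $g_x\le2\omega$. The corrections telescope:
$$\mathbb E_a[(\delta_0+d_R)*g_X]=\omega+\sum_{k\ge0}r^k_a-r^0_a-\sum_{k\ge0}r^{k+1}_a=\omega.$$
By (1), the law of $R+N$ in group $a$ is therefore
$$\mathbb E_a[\delta_R*g_X*\beta]=\mathbb E_a[(\delta_0+d_R)*g_X]*\beta=\omega*\beta.$$

Finally, $\omega$ is the law of a sum of independent centered terms with density $e/\int e$. The number of terms is geometric with mean $\lambda/(1-\lambda)$. Its second moment is thus $L\int y^2e/(1-\lambda)\le1$. The second moments of $\omega*\beta$ and $\kappa_x$ are at most $13$ and $14$. ∎

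### A.3 Proofs of Theorem 3.2 and Corollary 3.3

We first show that for every odd integer $M\ge5$,
$$\Gamma_R(Ms)\le\Gamma_R(s)/M.\tag{5}$$
The interval $MI_j$ is the union of the $I_i$ with $|i-Mj|\le(M-1)/2$, and these indices satisfy $|j|\le2|i|/M$. A maximum of sums is at most the sum of the maxima. So the second term of $\Gamma_R$ is multiplied by at most $4/M^2\le1/M$. The first term is divided by $M$, which proves (5).

**Theorem 3.2.** Let $w(y)=(1+|y|)^{-4}$. For $|r|\le1/2$, the mean value theorem gives $|d_r(y)|\le C|r|w(y)$. For $r\in I_j$ with $j\ne0$, we have $|r|\ge1/2$ and $|d_r(y)|\le Cw(y-j)+Cw(y)$. Thus, for an absolute constant $C_1$,
$$|d_r(y)|\le C_1\Big(|r|\,w(y)+\sum_{j\ne0}\mathbf 1\{r\in I_j\}\,w(y-j)\Big).\tag{6}$$

Replace $R$ by $R/(Ms)$, so that $\Gamma_R(1)\le\tau/M$ by (5). Put $q_j=\max_a\mathcal D_a(R\in I_j)$ and
$$e(y)=C_1\Big(\frac\tau Mw(y)+\sum_{j\ne0}q_j\big(w(y-j)+w(y+j)\big)\Big).$$
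This function is bounded, even and positive. By (6) it dominates each $\mathbb E_a|d_R|$. Since $\int(1+y^2)w(y-j)\,dy\le Cj^2$ for $j\ne0$, we have $\int(1+y^2)e\le C\tau/M$. Hence (2) holds when $M$ is a large enough absolute constant. Apply Lemma 3.5 and multiply the noise by $Ms$. ∎

**Corollary 3.3.** Suppose $\Delta(\widehat Y)=0$, and let $R=\widehat Y-Y$ have second moment $v<\infty$. The histograms of all groups coincide, and $|j|\le2|R|/s$ when $R/s\in I_j$. Hence $\Gamma_R(s)\le\sqrt v/s+4v/s^2<1$ for $s>3\sqrt v$. This gives the lower bound.

Conversely, suppose a regressor has residual $R$ with $\Gamma_R(s)\le1$. Choose an odd integer $M'$ with $\max\{5,1/\tau\}\le M'\le7/\tau$. By (5), $\Gamma_R(M's)\le\tau$, and Theorem 3.2 gives the upper bound. ∎

### A.4 Proof of Theorem 3.4

The sum $H(J)$ has at least $J/2$ terms, each at least $J^{2-p}$. Therefore
$$J^3/H(J)\le2J^p.\tag{7}$$

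**Part (a).** The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. Let $R=h(X)-Y$.

If $\varepsilon\ge\tau$, let $N$ be independent centered Gaussian noise of variance $\varepsilon^{-2}$. Each error law is within $\varepsilon\,\mathbb E_a|R|/\sqrt{2\pi}\le\varepsilon/2$ of the law of $N$. Thus $\Delta\le\varepsilon$ and $\mathrm{Err}_a\le2\theta^{-2}$.

Now let $\varepsilon<\tau$, so that $\theta=\tau$. Put
$$t=(2/\varepsilon)^{1/p},\qquad R'=R\,\mathbf 1\{|R|\le t\},\qquad s=\frac2\tau+4\Big(\frac{H(J)}\tau\Big)^{1/p},$$
with $t=\infty$ if $\varepsilon=0$. We claim that $\Gamma_{R'}(s)\le\tau$. Its first term is at most $\tau/2$. For the second, let
$$b_j=\max_a\mathbb E_a\big[|R'|^p\,\mathbf 1\{R'/s\in I_j\}\big].$$
Then $b_j\le1$ and $\sum_jb_j\le K$. Since $|R'|\ge|j|s/2$ on cell $j$, the second term is at most
$$(2/s)^p\sum_{j\ne0}|j|^{2-p}b_j.$$

The last sum is at most $2H(J)$. If $J=K$, this follows from the two constraints on $b_j$, because the weights are nonincreasing in $|j|$. If $J<K$, then $J^3=\tau/\varepsilon$, and (7) gives
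$$(2t/s)^p\le2^{1-p}J^3/H(J)\le J^p.$$
In this case $b_j=0$ for $|j|>J$, and the bound follows from $b_j\le1$. The second term of $\Gamma_{R'}(s)$ is therefore at most $2^{1-p}\tau\le\tau/2$, which proves the claim.

Theorem 3.2 gives a noise $N$ such that $R'+N$ has the same law in all groups. By Markov's inequality, $\mathcal D_a(R\ne R')\le\varepsilon/2$, so $\Delta(h(X)+N)\le\varepsilon$. Finally,
$$\mathrm{Err}_a\le2\mathbb E_aR^2+2\mathbb E_aN^2\le Cs^2\le C\Phi_p(K,\tau,\varepsilon).$$

**Part (c).** If $\theta>1/12$, let $Y$ be a symmetric sign independent of $(X,A)$. Every regressor then has $\mathrm{Err}_a\ge1\ge(48\theta)^{-2}$.

Otherwise, let $\alpha,\alpha'$ attain the minimum in Definition 2.2. Set $Y=1$ on the groups in the support of $\alpha'$, and $Y=0$ on the others. Let $\pi,\pi'$ be the laws of $\widehat Y$ under the two mixtures. By data processing, $d_{\rm TV}(\pi,\pi')\le\tau$.

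Let $\nu$ be the error law of any one group. The error laws of the mixtures are $\pi$ and $\pi'*\delta_{-1}$, and both are within $\varepsilon$ of $\nu$. Hence $d_{\rm TV}(\nu,\nu*\delta_1)\le\tau+2\varepsilon\le3\theta$, and
$$d_{\rm TV}(\nu,\nu*\delta_k)\le3k\theta\qquad(k=1,2,\dots).$$
No probability law satisfies this when $\theta=0$. For $\theta>0$, suppose $\nu$ has finite second moment $v$. It gives mass at least $3/4$ to $[-2\sqrt v,2\sqrt v]$, so the left side is at least $1/2$ for $k=\lfloor4\sqrt v\rfloor+1$. Thus $4\sqrt v+1\ge1/(6\theta)$. Since $\theta\le1/12$, we get $\sqrt v\ge1/(48\theta)$.

**Part (b).** *Features.* Arrange the groups in pairs $(i,0),(i,1)$ for $1\le i\le\lfloor K/2\rfloor$. In group $(i,b)$, let $X=(i,b)$ with probability $(1+\tau)/2$, and $X=(i,1-b)$ otherwise. If one group is left over, give it a feature value of its own. For real $c_0,c_1$,
$$\|c_0P_{i0}+c_1P_{i1}\|_1=\max\{|c_0+c_1|,\ \tau|c_0-c_1|\}\ge\tau(|c_0|+|c_1|),$$
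with equality when $c_0=-c_1$. Different pairs have disjoint supports, so the separation is exactly $\tau$.

Part (c) provides labels that force error $(48\theta)^{-2}$. If $p>3$, or if $J$ is below a constant $J_0(p)$, then $\Phi_p\le C_p\theta^{-2}$ and we are done. Assume from now on that $p\le3$ and $J\ge J_0(p)>1$. In particular $\theta=\tau$. It suffices to find a second labeling that forces error $c_p(H(J)/\tau)^{2/p}$, since we may use the worse of the two.

*Labels.* Put
$$s=\Big(\frac{4H(J)}\tau\Big)^{1/p},\qquad n=\Big\lfloor\Big(\frac{J^3}{96H(J)}\Big)^{1/p}\Big\rfloor,\qquad q_i=(is)^{-p}.$$
By (7) and $p\le3$, we have $n\le J/2\le K/2$. If $p<3$, then $H(J)$ is of order $J^{3-p}$, so $n\ge c_pJ$ for large $J$. If $p=3$, then $H(J)$ is of order $\log J$, so $n\ge\sqrt J$ for large $J$. Choosing $J_0(p)$ large, we obtain $H(n)\ge c_pH(J)$ in both cases. Since $\varepsilon J^3\le\tau$,
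$$24\varepsilon\le q_i\le\tau/4\qquad(1\le i\le n).\tag{8}$$
In group $(i,1)$ with $i\le n$, let $Y=-is$ with probability $q_i$ and $Y=0$ otherwise, independently of $X$. In all other groups let $Y=0$. Then $\mathbb E_a|Y|^p\le1$ for every $a$.

*The forced tail.* Suppose $\Delta(\widehat Y)\le\varepsilon$. Let $\nu$ be the error law of any group, and let $v$ be its second moment. If $v>s^2/64$ we are done. Otherwise put $B_i=(is-s/2,\ is+s/2)$. Chebyshev's inequality gives $\nu(B_0)\ge15/16$.

Fix $1\le i\le n$, and let $\pi_{ib}$ be the law of $\widehat Y$ in group $(i,b)$. Then
$$\nu_{i0}=\pi_{i0},\qquad\nu_{i1}=(1-q_i)\pi_{i1}+q_i\,\pi_{i1}*\delta_{is},\qquad\pi_{i1}\ge\frac{1-\tau}{1+\tau}\,\pi_{i0}.$$
The last inequality holds because the feature laws satisfy it and the regressor sees only $X$. By (8),
$$\pi_{i1}(B_0)\ge\nu(B_0)-\varepsilon-q_i\ge1/2.$$
Write $z=\nu_{i0}(B_i)$. Since $(1-q_i)\frac{1-\tau}{1+\tau}\ge1-3\tau$,
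$$z+\varepsilon\ge\nu_{i1}(B_i)\ge(1-3\tau)z+q_i/2.$$
With (8) this gives $z\ge11q_i/(72\tau)$, and then $\nu(B_i)\ge z-\varepsilon\ge q_i/(9\tau)$. The intervals $B_i$ are disjoint, so
$$v\ge\sum_{i=1}^n\Big(\frac{is}2\Big)^2\frac{q_i}{9\tau}=\frac{s^{2-p}H(n)}{36\tau}=\frac{H(n)}{144H(J)}\,s^2\ge c_p\Big(\frac{H(J)}\tau\Big)^{2/p}.\qquad∎$$

### A.5 Proof of Theorem 3.6

In this proof and the next, $V$ is the Hilbert space with norm $\|f\|_V^2=\int(1+y^2)f(y)^2dy$. By Cauchy–Schwarz, $\|f\|_1\le\sqrt\pi\,\|f\|_V$. A probability density $f$ satisfies
$$\|f\|_V^2\le\|f\|_\infty\Big(1+\int y^2f\Big).\tag{9}$$

Rescale to $\sigma=1$, and let $R=h(X)-Y$ and $\eta=\varepsilon/7$. In each group, replace the $\lceil\eta n\rceil\le2\eta n$ residuals of largest absolute value by zero. With probability at least $1-\delta/2$, the following two statements hold in all groups.

* By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical tail of $|R|$ exceeds the true tail by at most $\eta$. The trimmed tail is then below the true tail, so the trimmed $p$-th moment is at most $1$.
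* By Hoeffding's inequality and a union bound over $2^m$ events, the empirical law of $Z$ is within $\eta$ of the true law. The empirical separation is then at least $\tau-2\eta\ge\tau/2$.

Apply the construction in Theorem 3.4(a) to the trimmed empirical law of $(Z,R)$, with parameters $\tau/2$ and $\eta<\tau/2$. It returns noise laws $\kappa_z=g_z*\beta_S$. Here $g_z$ is a probability measure, and $\beta_S$ is $\beta$ dilated by a deterministic factor $S\ge1$. The second moments of the $\kappa_z$ are at most $C\Phi_p(K,\tau/2,\eta)$. This is at most $C\Phi_p(K,\tau,\varepsilon)$, because $H(2J)\le3H(J)$. The bound on $\mathrm{Err}_a$ follows.

Let $\mu_{az}=\mathcal D_a(Z=z,\ R\in\cdot\,)$, and let $\hat\mu_{az}$ be its untrimmed empirical version. Convolution with $g_z$ contracts $L^1$. So, whatever the $g_z$ are, the true and empirical error laws of group $a$ differ in total variation by at most
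$$W_a=\frac12\sum_z\|(\mu_{az}-\hat\mu_{az})*\beta_S\|_1.$$
Rescale by $S$ and use the variance of a sample mean in $V$. By (9) and Cauchy–Schwarz,
$$\mathbb EW_a\le C\sum_z\Big(\frac1n\mathbb E_a\big[\mathbf 1\{Z=z\}(1+R^2/S^2)\big]\Big)^{1/2}\le C\sqrt{m/n}.$$
Changing one example changes $W_a$ by at most $1/n$. McDiarmid's inequality gives $\max_aW_a\le\eta$ with probability at least $1-\delta/2$.

The trimmed empirical disparity is at most $\eta$. Undoing the trimming moves each error law by at most $2\eta$, and passing to the population moves it by at most $\eta$. Hence $\Delta\le\eta+2(2\eta+\eta)=\varepsilon$. ∎

### A.6 Proof of Theorem 3.7

*A universal target.* Choose an absolute constant $r_0<1/2$ so small that $e=C_1r_0w$ satisfies the integral condition in (2) with $\tau=1$. Rescale so that $|R|\le r_0$. By (6), this one function $e$ is admissible for every law $\mu$ of $R$ on $[-r_0,r_0]$.

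Let $\mathcal K$ be the convex set of probability densities bounded by $\|\beta\|_\infty$ and with second moment at most $14$. By (9), it is bounded in $V$. Lemma 3.5 with one group gives a fixed law $\nu$ such that every $\mu$ has some $\kappa\in\mathcal K$ with $\kappa*\mu=\nu$.

Fix $W\in V$. The function $(\kappa,\mu)\mapsto\langle W,\kappa*\mu-\nu\rangle_V$ is affine and continuous in each argument, and the laws $\mu$ form a weakly compact convex set. Under these conditions the minimax theorem (Sion, 1958) allows the infimum over $\kappa$ and the maximum over $\mu$ to be exchanged. The value is at most $0$. Hence some $\kappa[W]\in\mathcal K$ satisfies
$$\langle W,\ \kappa[W]*\delta_r-\nu\rangle_V\le1\qquad\text{for all }|r|\le r_0.\tag{10}$$
Taking the first suitable element of a countable dense subset of $\mathcal K$ makes this choice measurable.

*The learner.* Let $q=2+\log K$, and define $\psi(S)=(\sum_a\|S_a\|_V^q)^{2/q}$ on $V^K$. Differentiating twice along a line and applying Hölder's inequality gives
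$$\psi(S+D)\le\psi(S)+\langle\nabla\psi(S),D\rangle+(q-1)\psi(D).\tag{11}$$
Start from $S^0=0$. For $t=1,\dots,n$, define
$$\kappa^t_x=\kappa\Big[\sum_{a:\,x\in G_a}\nabla_a\psi(S^{t-1})\Big],\qquad D^t_a=\mathbf 1\{X_t\in G_a\}\big(\kappa^t_{X_t}*\delta_{R_t}-\nu\big),$$
and set $S^t=S^{t-1}+D^t$. The output is $\kappa_x=\frac1n\sum_t\kappa^t_x\in\mathcal K$.

*Analysis.* We have $\psi(D^t)\le CK^{2/q}\le C$. By (10) and (11), $\psi(S^n)\le Cqn$.

Let $\bar D^t$ be the conditional mean of $D^t$ given the first $t-1$ examples. Apply (11) to the martingale $\sum_t(D^t-\bar D^t)$. The linear terms have mean zero, so $\mathbb E\psi(\sum_t(D^t-\bar D^t))\le Cqn$. Since $\sqrt\psi$ is a norm that dominates $\max_a\|\cdot\|_V$,
$$\mathbb E\max_a\Big\|\frac1n\sum_t\bar D^t_a\Big\|_V\le C\sqrt{q/n}.$$
Finally, $\frac1n\sum_t\bar D^t_a=\mathcal D(X\in G_a)(\nu_a-\nu)$, and $\|\cdot\|_1\le\sqrt\pi\,\|\cdot\|_V$. ∎

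### A.7 Proof of Proposition 3.8

We extract the randomness from the features, in the spirit of Cotter et al. (2019). Total variation is controlled by the second-moment method for occupation densities (Berman, 1969).

Apply Theorem 3.4(a) with tolerance $\varepsilon/2$, which changes $\Phi_p$ by at most an absolute factor. The resulting laws $\kappa_x$ have densities bounded by a common constant $B$. Let $Q_x$ be their quantile functions, let $\nu_a$ be the error laws, and let $R=h(X)-Y$.

Since the features are atomless, some measurable $T:\mathcal X\to[0,1]$ maps $\frac1K\sum_aP_a$ to the uniform law. In each group, $T(X)$ has density at most $K$. Let $U_t$ be Brownian motion on $\mathbb R/\mathbb Z$ with a uniform starting point and variance parameter $b$. Each sample path defines a deterministic regressor
$$h'(x)=h(x)+Q_x(U_{T(x)}),$$
where we set $Q_x(0)=0$. Its error law $\nu'_a$ is random, with mean $\nu_a$.

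For $t\ne t'$, the pair $(U_t,U_{t'})$ has a density on $[0,1]^2$ that differs from $1$ by at most
$$2\sum_{k\ge1}\exp(-2\pi^2k^2b|t-t'|)\le(b|t-t'|)^{-1/2}.$$
Let $\gamma$ be a centered Gaussian density, and let $(X,R),(X',R')$ be independent draws from group $a$. Expanding the square gives
$$\mathbb E\|(\nu'_a-\nu_a)*\gamma\|_2^2\le\mathbb E\,\frac{\int_0^1\!\int_0^1(\gamma*\gamma)\big(R+Q_X(z)-R'-Q_{X'}(z')\big)\,dz\,dz'}{\sqrt{b\,|T(X)-T(X')|}}\le\frac{3BK}{\sqrt b}.$$
The last step uses that the double integral is at most $B$ and that $\int_0^1|t-t'|^{-1/2}dt'\le3$. Let the variance of $\gamma$ tend to zero. By Plancherel's theorem and monotone convergence, $\nu'_a$ almost surely has a density, and $\mathbb E\|\nu'_a-\nu_a\|_2^2\le3BK/\sqrt b$.

Since $\mathbb E\nu'_a=\nu_a$,
$$\mathbb E\int(1+y^2)|\nu'_a-\nu_a|\,dy=2\,\mathbb E\int(1+y^2)(\nu_a-\nu'_a)_+\,dy.$$
The right side tends to zero as $b\to\infty$. On a bounded interval this follows from the $L^2$ bound, and outside it the integrand is dominated by the integrable function $(1+y^2)\nu_a$.

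Sum over $a$ and take $b$ large. Some sample path then satisfies $\int(1+y^2)|\nu'_a-\nu_a|\,dy\le\varepsilon/2$ for every $a$. The corresponding regressor has disparity at most $\varepsilon$, and each group's squared error has increased by at most $\varepsilon/2$. ∎
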